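# SAGA under Restricted Strong Convexity: Nearly Dimension-Free Rates and Exact Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under restricted strong convexity (RSC), SAGA and its accelerated successors converge linearly down to a statistical tolerance. The known rates involve the Euclidean smoothness of a single loss, which in sparse regression grows like the dimension $p$. We give a variant of SAGA that reaches the same tolerance under the same assumptions. For the Lasso with Gaussian design it needs $O(\sqrt{\log(np)}\,\log(1/\epsilon))$ passes over the data, with no dependence on the sparsity or the condition number. Under an additional restricted smoothness condition, the tolerance is zero for the $\ell_1$, group and nuclear norms, both for this method and for ordinary SAGA. An oracle lower bound shows that this condition is sharp up to a constant factor. The guarantees for the new method extend to SCAD, MCP and the corrected Lasso.

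## 1 Introduction

This paper concerns regularized finite sums

$$\min_{\theta\in\Omega}\ G(\theta)=f(\theta)+h(\theta)-\frac\mu2\|\theta\|_2^2,\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad \Omega=\{\theta:h(\theta)\le\lambda\rho\},\tag{1}$$

where $\lambda,\rho>0$ and each $f_i:\mathbb R^p\to\mathbb R$ is convex and $L$-smooth in the Euclidean norm. There are two cases.

- **Convex $G$.** Here $\mu=0$ and $h=\lambda\psi$ for a norm $\psi$. Examples are the Lasso, the group Lasso and $\ell_1$-regularized logistic regression.
- **Non-convex $G$.** Here $h$ is convex and separable, and $\mu$ measures the concavity of the penalty. Examples are SCAD, MCP and the corrected Lasso.

When $p>n$, these problems are not strongly convex. Qu, Li and Xu [1] showed that SAGA [2] still converges linearly if $f$ satisfies RSC. Their bound is $O((n+L/\bar\sigma)\log(1/\epsilon))$ component gradients, where $\bar\sigma$ is an effective restricted curvature. It holds until the objective gap reaches a statistical tolerance. The best finite-sum bound we know in this setting is $O((n+\sqrt{nL/\bar\sigma})\log(1/\epsilon))$, for the Rest-Katyusha method of Tang, Golbabaee, Bach and Davies [3]. It also stops at a tolerance, and [3] leaves arbitrary accuracy open.

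For least squares, $L=\max_i\|x_i\|_2^2$, so both bounds grow polynomially with $p$. We improve the rate, the accuracy and the admissible non-convexity.

1. Under the assumptions of [1], the condition number can be measured in the norm of the regularizer, and its effect is accelerated (Theorem 1). The method evaluates one component gradient per iteration and no full gradient after initialization.
2. Under restricted smoothness, $G$ grows quadratically on all of $\Omega$ with an explicit constant, and the tolerance disappears (Theorem 2).
3. Without that condition, first-order methods need polynomially many queries to go below the tolerance (Theorem 3).
4. In the non-convex case, the requirement $\bar\sigma>3\mu$ of [1] is relaxed to $\bar\sigma>0$, and both improvements carry over (Theorem 4).

The table gives the guaranteed number of passes per constant-factor reduction of the error, up to constants, for the Gaussian Lasso with unit variances. Here $\sigma$ and $\Lambda$ are the lower and upper restricted curvatures.

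| Method | Passes | Accuracy |
|---|---|---|
| SAGA [1] | $1+p/(n\sigma)$ | tolerance |
| Rest-Katyusha [3] | $1+\sqrt{p/(n\sigma)}$ | tolerance |
| Accelerated batch homotopy [4] | $\sqrt{\Lambda/\sigma}$, up to logarithms | exact; needs restricted smoothness |
| This paper | $\sqrt{\log(np)}$ | tolerance; exact under restricted smoothness |

### 1.1 Related work

The RSC framework and the cone inequalities with a statistical remainder come from Negahban et al. [5] and Agarwal, Negahban and Wainwright [6]. Loh and Wainwright [7] treat batch gradient methods with non-convex penalties whose concavity is below the restricted curvature. SVRG is analyzed under RSC in [8] and with hard thresholding in [9].

Restarted mirror descent is an established way to avoid dimension dependence in sparse recovery. It is used for stochastic approximation with fresh samples in [10, 11], and for sharp nonsmooth objectives by Ding and Wang [12]. Non-Euclidean variance reduction appears in [13–16]. Our momentum is a form of the negative momentum of Katyusha [13], which Zhou et al. [17] adapted to SAGA for strongly convex problems. Replacing an outer loop by a coin flip follows [18]. Given Lemma 2 below, one could also restart non-Euclidean Katyusha, at the price of periodic full gradients.

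Exact linear rates under two-sided restricted eigenvalue conditions are known for batch methods that keep their iterates sparse or of low rank [4, 19–22]. Our count of large gradient components adapts an argument from that literature and from [23]. We turn it into a growth inequality on the whole feasible set, which therefore applies to dense stochastic iterates. Error-bound analyses [24, 25] also give exact convergence, in terms of Hoffman constants. Chaudhry, Monod and Yano [26] show that a restricted eigenvalue alone does not control these constants. Theorem 3 gives an oracle lower bound in the same direction and identifies the accuracy at which the obstruction begins.

## 2 Preliminaries

Write $D_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle$.

### 2.1 Restricted strong convexity

Throughout, $f$ satisfies RSC with parameters $(\sigma,\tau)$:

$$D_f(u,v)\ge\frac\sigma2\|u-v\|_2^2-\tau\psi^2(u-v)\qquad(u,v\in\Omega).\tag{2}$$

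We assume $\sigma_0:=\sigma-\mu>0$. Condition (2) remains true if $\tau$ is increased.

### 2.2 Assumptions for the convex regularizer

Let $M\subseteq\bar M$ be subspaces. The norm $\psi$ is *decomposable* if $\psi(u+v)=\psi(u)+\psi(v)$ whenever $u\in M$ and $v\in\bar M^\perp$. Let $H$ be the least constant with $\psi(u)\le H\|u\|_2$ on $\bar M$, and let $\psi^*$ be the dual norm. A subspace in a subscript denotes orthogonal projection.

We call $\psi$ *spectral* if $\mathbb R^p$ is identified with the block-diagonal matrices of some fixed block sizes and $\psi$ is the sum of the singular values. Blocks of size $1\times1$ give the $\ell_1$ norm, column blocks give the group norm, and a single block gives the nuclear norm. In the first two cases, rank means the number of nonzero coordinates or groups. A parameter of rank $r$ lies in a subspace $M$ with $H^2=r$ in those cases, and with $H^2\le2r$ in general [5].

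For spectral $\psi$, an integer $s\ge1$ and $\Lambda\ge\sigma$, we call $f$ *$(\Lambda,s)$-restricted smooth* if

$$D_f(v+u,v)\le\frac\Lambda2\|u\|_2^2\qquad\text{for all }v\in\Omega\text{ and all }u\text{ of rank at most }s.$$

This condition concerns only the average $f$.

### 2.3 Assumptions for the non-convex regularizer

Here $\psi=\|\cdot\|_1$ and $h(\theta)=\sum_j\bar h(\theta_j)$. The function $\bar h:\mathbb R\to\mathbb R$ is convex and differentiable away from $0$, with $\bar h(0)=0$ and $\bar h(t)\ge\lambda|t|$. For the true parameter $\theta^*$, with support $S$, we assume

$$|\partial_jf(\theta^*)|\le\lambda/4\quad(j\notin S),\qquad|\partial_jG(\theta^*)|\le5\lambda/4\quad(j\in S).\tag{3}$$

This covers both non-convex models of [1].

1. For SCAD, MCP and the other penalties $\bar g$ considered there, take $\bar h(t)=\bar g(t)+\mu t^2/2$, with $\lambda$ normalized to equal $\bar g'(0+)$. Since $|\bar g'|\le\lambda$, condition (3) follows from $\lambda\ge4\|\nabla f(\theta^*)\|_\infty$.
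2. For the corrected Lasso with noise covariance $\mu I$, take $\bar h(t)=\lambda|t|$. Then (3) follows from $\lambda\ge4\|\nabla f(\theta^*)-\mu\theta^*\|_\infty$.

In both the convex and non-convex cases, $\Omega$ is compact and convex, and $\psi\le\rho$ on $\Omega$.

### 2.4 Implementation of the algorithm

A *$\kappa$-geometry* consists of a norm $\|\cdot\|$, with dual $\|\cdot\|_*$, and a differentiable function $\omega$ that is $1$-strongly convex in this norm, such that for all $u,v,i$,

$$0\le\omega(u)\le\sigma_0\|u\|_2^2+\tau\psi^2(u),\qquad D_{f_i}(u,v)\le\frac\kappa2\|u-v\|^2.\tag{4}$$

We use two examples.

- **Euclidean geometry.** Taking $\omega(u)=\sigma_0\|u\|_2^2$ and $\|u\|^2=2\sigma_0\|u\|_2^2$ gives $\kappa=L/(2\sigma_0)$.
- **Regularizer geometry.** Let $\psi$ be spectral and $\tau>0$. Let $d\ge3$ bound the rank of every element of the space, and put $q=1+1/\log d$. Write $\|u\|_{(q)}$ for the $\ell_q$ norm of the singular values. The function $\frac12\|\cdot\|_{(q)}^2$ is $(q-1)$-strongly convex in $\|\cdot\|_{(q)}$ [27], and $\psi/\mathrm e\le\|\cdot\|_{(q)}\le\psi$. Hence $\omega(u)=\tau\|u\|_{(q)}^2$ and $\|u\|^2=\tau\psi^2(u)/(4\log d)$ give

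$$\kappa=\frac{4L_\psi\log d}{\tau}.\tag{5}$$

Here $L_\psi\le L$ is the smoothness constant of the $f_i$ in the norm $\psi$. For least squares, $L_\psi=\max_i\psi^*(x_i)^2$.

Set

$$\alpha=\frac{\sigma_0}{4\sigma},\quad\beta=\min\Big\{\frac12,\sqrt{\frac n{10^5\alpha\kappa}}\Big\},\quad\gamma=\frac1{1000\kappa\beta},\quad\pi=\frac\beta{2n},\quad K=\frac{8n}{\alpha\beta}.\tag{6}$$

For $\theta\in\Omega$, define the convex function $h_\theta(z)=h(z)-\mu\langle\theta,z\rangle+\frac\mu2\|\theta\|_2^2$. It satisfies

$$f(z)+h_\theta(z)=G(z)+\frac\mu2\|z-\theta\|_2^2.\tag{7}$$

**Algorithm 1 (recentered SAGA).** Start from $z^0=\bar z^0=\phi_i^0=\theta^0\in\Omega$ and store the gradients $\nabla f_i(\phi_i^0)$. For $k=0,1,\dots$:

1. Put $w^k=(1-\beta)\bar z^k+\beta z^k$. Draw $j$ uniformly and form
$$v^k=\nabla f_j(w^k)-\nabla f_j(\phi_j^k)+\frac1n\sum_i\nabla f_i(\phi_i^k).$$
2. Set $\phi_j^{k+1}=w^k$ and store its gradient. Keep the other table entries.
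3. Compute
$$z^+=\arg\min_{z\in\Omega}\Big\{\langle v^k,z\rangle+h_{\theta^k}(z)+\frac1\gamma D_\omega(z-\theta^k,z^k-\theta^k)\Big\},\qquad\bar z^{k+1}=\bar z^k+\frac\beta n(z^+-\bar z^k).$$
4. Independently, with probability $\pi$, set $\theta^{k+1}=z^{k+1}=\bar z^{k+1}$. Otherwise set $\theta^{k+1}=\theta^k$ and $z^{k+1}=z^+$.

With $\omega=\frac12\|\cdot\|_2^2$, $\beta=1$ and $\mu=\pi=0$, the sequence $z^k$ is ordinary SAGA.

As in [1, 3], we count component gradients and assume that the proximal step is solved exactly. That step does not access the data. In the $\ell_1$ geometry it separates over coordinates once two scalars are fixed: the constraint multiplier and $\|z-\theta^k\|_q$. For the nuclear norm it is more expensive than singular value thresholding.

## 3 Main results

The following notation is used in all statements.

- $\theta^*$ is the true parameter, $\hat\theta$ is a global minimizer of (1), and $\Delta^*=\hat\theta-\theta^*$.
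- $\mathcal E(\theta)=G(\theta)-G(\hat\theta)$ is the objective gap.

The proofs rest on a Lyapunov function that compares the table with a moving average of gradients. Let $\bar w^{k+1}=(1-\beta)\bar z^k+\beta z^+$. For a scalar or vector function $F$, put

$$[F]_0=F(\theta^0),\qquad[F]_{k+1}=\Big(1-\frac1n\Big)[F]_k+\frac1nF(\bar w^{k+1}).$$

These averages are used only in the analysis. With $u^k=\theta^k+\alpha(\hat\theta-\theta^k)$, define

$$A_k=[f]_k+h_{\theta^k}(\bar z^k)-G(\hat\theta),\qquad D_k=D_\omega(u^k-\theta^k,z^k-\theta^k),\qquad V_k=\frac1n\sum_i\big\|\nabla f_i(\phi_i^k)-[\nabla f_i]_k\big\|_*^2,$$

$$T_k=\Big(\frac n\beta-1+\frac\alpha8\Big)A_k+\frac{D_k}{\gamma(1-\pi)}+32n\gamma V_k+\frac{1-\alpha/4}{\pi}\,\mathcal E(\theta^k).$$

### 3.1 Convex $G(\theta)$

**Theorem 1.** *Let $\psi$ be decomposable and $\theta^*\in\Omega$. Suppose that*

$$64\tau H^2\le\sigma,\qquad\lambda\ge\max\{2\psi^*(\nabla f(\theta^*)),\,64\tau\rho\}.$$

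*Put $\delta=14\tau\big(8H\|\Delta^*\|_2+8\psi(\theta^*_{M^\perp})\big)^2$. In any $\kappa$-geometry, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\theta^k)\le2\Big(1-\frac1K\Big)^k\mathcal E(\theta^0)+\delta\qquad\text{for all }k\ge0,\tag{8}$$

*with $K=O(n+\sqrt{n\kappa})$. For spectral $\psi$, the better of the two geometries gives*

$$K=O\bigg(n+\sqrt{n\min\Big\{\frac L\sigma,\ \frac{L_\psi\log d}\tau\Big\}}\bigg).$$

We compare this with the earlier results.

- The hypotheses are those of [1, Theorem 1], whose proof takes $\lambda\ge384\tau\rho$. The tolerance there is the same expression with $24$ in place of $14$.
- The Euclidean geometry is available for every $\psi$. It gives the rate of [3], with $\sigma$ in place of the smaller $\bar\sigma=\sigma-64\tau H^2$.
- In the regularizer geometry, $\tau$ plays the role of a curvature. Neither the rate nor the algorithm involves $\sigma$ or $H$.
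- Since $D_f\ge0$, the pair $(\sigma,\tau)$ may be replaced by $(t\sigma,t\tau)$ for any $t\in(0,1]$. This multiplies $\delta$ by $t$ and $\kappa$ by $1/t$. In particular, $\lambda\ge64\tau\rho$ can always be arranged at a cost in the rate.

The next theorem removes the tolerance.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, let $\psi$ be spectral and $\theta^*\in M$. Suppose that $f$ is $(\Lambda,s)$-restricted smooth with*

$$\frac{512H^2\Lambda}\sigma\le s\le\frac\sigma{64\tau}.\tag{9}$$

*Then the following hold.*

*(a) For every $\theta\in\Omega$, $\ \sigma\|\theta-\hat\theta\|_2^2+\tau\psi^2(\theta-\hat\theta)\le17\,\mathcal E(\theta)$.*

*(b) Algorithm 1 satisfies (8) with $\delta=0$.*

*(c) Ordinary SAGA with step size $1/(9L)$ satisfies*

$$\mathbb EU_k\le\Big(1-\min\Big\{\frac1{6n},\frac\sigma{324L}\Big\}\Big)^kU_0\qquad\text{for all }k\ge0,$$

*where $U_k=\mathcal E(z^k)+\frac{9L}2\|z^k-\hat\theta\|_2^2+\frac23\sum_iD_{f_i}(\phi_i^k,\hat\theta)$.*

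Part (c) concerns exactly the algorithm and step size of [1]. No strict complementarity, incoherence or minimum signal strength is assumed.

For given $\Lambda$, the interval (9) contains an integer once $\tau H^2\Lambda/\sigma^2$ is below a small absolute constant. We now show that exact convergence at such a rate can fail when this quantity is a larger absolute constant.

By a *first-order method* we mean one that accesses the $f_i$ only through values and gradients, and whose random choices during $k$ queries have a number of possible outcomes bounded independently of $p$. This includes all deterministic methods, SAGA and Algorithm 1.

**Theorem 3.** *There are absolute constants $\sigma,c,t_0>0$ with the following property. For all integers $t\ge t_0$ and $n,k\ge1$, and every first-order method, there is an instance with $\psi=\|\cdot\|_1$, quadratic $f_i$ and $\theta^*\in M$ such that:*

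- *the hypotheses of Theorem 1 hold, with $\tau H^2=1/t$ and $L=26t$;*
- *the tolerance $\delta$ of Theorem 1 is positive, and $\mathcal E(0)\le t\delta$;*
- *every possible output $\theta$ after $k$ queries has $\mathcal E(\theta)\ge c\,\delta/(k+1)^3$.*

These instances are $(26t,s)$-restricted smooth for every $s$, so $\tau H^2\Lambda/\sigma^2=26/\sigma^2$ for all $t$. Thus no linear rate depending only on $n$ and $L/\sigma$ continues below the order of $\delta$. This remains true when the ratio $\tau H^2/\sigma$ is arbitrarily small.

#### 3.1.1 Sparse linear regression

Let $f_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2$, where the rows $x_i$ of $X$ are independent $N(0,\Sigma)$ vectors and $p\ge3$. Let $y=X\theta^*+\xi$, where $\theta^*\in\Omega$ has at most $r$ nonzero entries, $r\ge1$. Write $\sigma_{\min},\sigma_{\max}$ for the extreme eigenvalues of $\Sigma$, and $\nu=\max_j\Sigma_{jj}$. For a parameter $B\ge1$, set

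$$\sigma=\frac{\sigma_{\min}}2,\qquad\tau=c_1B\nu\frac{\log p}n.\tag{10}$$

Below, $C,c_1,c_2,c_3$ are absolute constants.

**Corollary 1 (Lasso).** *Suppose $64\tau r\le\sigma$. With probability at least $1-c_2\mathrm e^{-c_3n}-2/(np)$ over $X$, the following holds for every $\lambda\ge\max\{2\|X^\top\xi\|_\infty/n,\,64\tau\rho\}$. In the regularizer geometry, (8) holds with*

$$K\le Cn\Big(1+\sqrt{\log(np)/B}\Big),\qquad\delta=896\,\tau r\|\Delta^*\|_2^2.$$

*If also $n\ge CB\nu\sigma_{\max}\,r\log p/\sigma_{\min}^2$, then (8) holds with $\delta=0$.*

The choice $B=1$ is the setting of [1, Corollary 1] and gives the entry in the table. The choice $B=\log(np)$ gives $K=O(n)$, under conditions stronger by one logarithm. For well-conditioned designs, batch methods already need $O(1)$ passes per constant factor, so our gain over them is for ill-conditioned designs.

#### 3.1.2 Group sparse model

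Keep the Gaussian design, and split the coordinates into $N_{\mathcal G}\ge3$ groups of size $m$. By [5], with probability at least $1-c_2\mathrm e^{-c_3n}$, condition (2) holds for the group norm with $\sigma=\sigma_1$ and $\tau=\sigma_2(m+\log N_{\mathcal G})/n$. The constants $\sigma_1,\sigma_2>0$ depend only on $\Sigma$.

**Corollary 2 (group Lasso).** *Let $\theta^*\in\Omega$ have $r$ nonzero groups, with $64\tau r\le\sigma$, and let $\lambda$ be as in Theorem 1. With probability at least $1-c_2\mathrm e^{-c_3n}-1/(nN_{\mathcal G})$, bound (8) holds in the regularizer geometry with*

$$K\le Cn\Big(1+\sqrt{(\sigma_{\max}/\sigma_2)\log(nN_{\mathcal G})}\Big),\qquad\delta=896\,\tau r\|\Delta^*\|_2^2.$$

### 3.2 Non-convex $G(\theta)$

**Theorem 4.** *Under the assumptions of Section 2.3, let $\theta^*\in\Omega$ and $|S|\le r$. Suppose $64\tau r\le\sigma_0$ and $\lambda\ge64\tau\rho$. In any $\kappa$-geometry, Algorithm 1 satisfies (8) with*

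$$K=O\Big(\frac{n\sigma}{\sigma_0}+\sqrt{\frac{n\kappa\sigma}{\sigma_0}}\Big),\qquad\delta=896\,\tau r\|\Delta^*\|_2^2.$$

*If in addition $f$ is $(\Lambda,s)$-restricted smooth with $512r\Lambda\sigma/\sigma_0^2\le s\le\sigma_0/(64\tau)$, then the global minimizer is unique and (8) holds with $\delta=0$.*

The corresponding result in [1] requires $\bar\sigma=\sigma_0-64\tau r>3\mu$. In that range $\sigma/\sigma_0<4/3$, so $K$ has the same order as in the convex case.

#### 3.2.1 SCAD, MCP and the corrected Lasso

**Corollary 3.** *Consider least squares with either example of Section 2.3, where the observed covariates are independent $N(0,\Sigma)$ vectors. Define $\sigma,\tau$ by (10). Suppose that $\theta^*\in\Omega$ is $r$-sparse, $64\tau r\le\sigma_0$ and $\lambda\ge64\tau\rho$. With the probability in Corollary 1, whenever (3) holds, so does (8) in the regularizer geometry, with*

$$K\le C\frac\sigma{\sigma_0}\,n\Big(1+\sqrt{\log(np)/B}\Big),\qquad\delta=896\,\tau r\|\Delta^*\|_2^2.$$

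*One may take $\delta=0$ if $n\ge CB\nu\sigma_{\max}\sigma\,r\log p/\sigma_0^3$.*

### 3.3 Extension to generalized linear models

The proof of Theorem 1 works for any compact convex $\Omega\subseteq\{\psi\le\rho\}$ containing $\theta^*$. It therefore permits the extra Euclidean constraint used to obtain RSC for generalized linear models. For $\ell_1$-regularized logistic regression, $L_\psi\le\max_i\|x_i\|_\infty^2/4$. If the covariates have bounded entries and the hypotheses hold with $\tau\asymp(\log p)/n$, then $K=O(n)$.

## 4 Conclusion and future work

For the standard sparse models, the RSC assumptions of [1] suffice for a fully incremental method whose rate has no polynomial dependence on the dimension or the condition number. The quantity $\tau H^2\Lambda/\sigma^2$ determines, up to a constant, whether a dimension-free linear rate is guaranteed all the way to the minimizer. We have not optimized the numerical constants and report no experiments. Inexact proximal steps, and the necessity of the factor $\sqrt{\log(np)}$, remain to be studied.

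## Appendix A. Proofs

### A.1 Lemmas common to both cases

**Lemma 1.** *For convex differentiable $F$ and all $u,v,\eta$,*

$$D_F(u,v)\ge\langle\nabla F(u)-\nabla F(v),\eta\rangle-D_F(u-\eta,u).\tag{11}$$

*In a $\kappa$-geometry, $\|\nabla f_i(u)-\nabla f_i(v)\|_*^2\le2\kappa D_{f_i}(u,v)\le\kappa^2\|u-v\|^2$.*

*Proof.* The left side of (11) minus the right side is $D_F(u-\eta,v)\ge0$. For the second claim, use (4) in (11) and maximize over $\eta$. ∎

We say that the *cone condition* $\mathrm C(m,\zeta)$ holds, for $m,\zeta\ge0$, if $64\tau m\le\sigma_0$, $\lambda\ge64\tau\rho$, and

$$\psi(\theta-\hat\theta)\le4\sqrt m\,\|\theta-\hat\theta\|_2+\zeta+\frac{8\mathcal E(\theta)}\lambda\qquad(\theta\in\Omega).\tag{12}$$

**Lemma 2.** *Assume $\mathrm C(m,\zeta)$. For $\theta\in\Omega$, put $\Delta=\theta-\hat\theta$, $\mathcal E=\mathcal E(\theta)$ and $u=\theta-\alpha\Delta$. Then*

$$\sigma_0\|\Delta\|_2^2\le12\mathcal E+24\tau\zeta^2,\qquad\tau\psi^2(\Delta)\le5\mathcal E+12\tau\zeta^2,\tag{13}$$

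$$\omega(u-\theta)\le18\alpha^2(\mathcal E+2\tau\zeta^2),\tag{14}$$

$$f(u)+h_\theta(u)-G(\hat\theta)\le(1-\alpha/2)\mathcal E+3\alpha\tau\zeta^2.\tag{15}$$

*Proof.* Put $x=\psi(\Delta)\le2\rho$ and $b=4\sqrt m\|\Delta\|_2+\zeta$. Multiplying (12) by $x$ gives $x^2\le xb+16\rho\mathcal E/\lambda$, hence $x^2\le b^2+32\rho\mathcal E/\lambda$. Since $b^2\le24m\|\Delta\|_2^2+3\zeta^2$,

$$\tau x^2\le\tfrac38\sigma_0\|\Delta\|_2^2+3\tau\zeta^2+\tfrac12\mathcal E.\tag{16}$$

For $t\in(0,1)$, apply (2) with base point $\theta-t\Delta$ to $\theta$ and to $\hat\theta$. Add the results with weights $1-t$ and $t$. Convexity of $h$ and expansion of the quadratic term in $G$ give

$$0\le\mathcal E(\theta-t\Delta)\le(1-t)\mathcal E-t(1-t)\Big(\frac{\sigma_0}2\|\Delta\|_2^2-\tau x^2\Big).\tag{17}$$

Dividing by $1-t$ and letting $t\to1$ yields $\frac{\sigma_0}2\|\Delta\|_2^2\le\mathcal E+\tau x^2$. Together with (16), this proves (13). Inequality (14) follows from (13) and (4).

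Finally, take $t=\alpha$ in (17) and use (7). Since $(1-\alpha)\sigma_0-\alpha\mu=\frac34\sigma_0$, the left side of (15) is at most

$$(1-\alpha)\mathcal E+\alpha\big(\tau x^2-\tfrac38\sigma_0\|\Delta\|_2^2\big).$$

Now apply (16). ∎

By induction, $[\,\cdot\,]_k$ is integration against a probability measure with mean $\bar z^k$. Jensen's inequality and (7) therefore give $A_k\ge\mathcal E(\bar z^k)\ge0$.

Denote the values just before the coin flip by

$$A^+=[f]_{k+1}+h_{\theta^k}(\bar z^{k+1})-G(\hat\theta),\qquad D^+=D_\omega(u^k-\theta^k,z^+-\theta^k).$$

Let $\mathbb E_k$ denote expectation given the history before iteration $k$.

**Lemma 3.** *With the parameters (6),*

$$\mathbb E_k\Big[\frac n\beta A^++\frac{D^+}\gamma+32n\gamma V_{k+1}\Big]\le\Big(\frac n\beta-1\Big)A_k+\frac{D_k}\gamma+\Big(1-\frac1{4n}\Big)32n\gamma V_k+R_k,$$

*where $R_k=f(u^k)+h_{\theta^k}(u^k)-G(\hat\theta)$.*

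*Proof.* Drop the superscript $k$, and put

$$\eta=z^+-z,\quad e=v-\nabla f(w),\quad\ell(x)=f(w)+\langle\nabla f(w),x-w\rangle,\quad Q=\frac1n\sum_i\|\nabla f_i(w)-[\nabla f_i]_k\|_*^2.$$

**1. The proximal step.** Optimality of $z^+$, the three-point identity for $D_\omega$, and strong convexity give

$$\langle v,z^+-u\rangle+h_\theta(z^+)-h_\theta(u)\le\frac1\gamma\Big(D_k-D^+-\frac12\|\eta\|^2\Big).$$

Since $-\langle e,\eta\rangle\le\gamma\|e\|_*^2+\|\eta\|^2/(4\gamma)$,

$$\ell(z^+)+h_\theta(z^+)\le\ell(u)+h_\theta(u)+\frac{D_k-D^+}\gamma-\frac{\|\eta\|^2}{4\gamma}+\gamma\|e\|_*^2-\langle e,z-u\rangle.\tag{18}$$

The last term has conditional mean zero.

**2. The objective.** We have $\bar w^{k+1}=w+\beta\eta$, so

$$f(\bar w^{k+1})\le(1-\beta)\ell(\bar z)+\beta\ell(z^+)+\frac{\kappa\beta^2}2\|\eta\|^2.$$

By Lemma 1 and Jensen's inequality,

$$\ell(\bar z)=[f]_k-[D_f(\cdot,w)]_k\le[f]_k-\frac Q{2\kappa}.$$

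Also $h_\theta(\bar z^{k+1})\le(1-\frac\beta n)h_\theta(\bar z)+\frac\beta nh_\theta(z^+)$. These three inequalities imply

$$\frac n\beta(A^+-A_k)\le-A_k+\ell(z^+)+h_\theta(z^+)-G(\hat\theta)-\frac{1-\beta}{2\kappa\beta}Q+\frac{\kappa\beta}2\|\eta\|^2.$$

Insert (18), and use $\ell(u)\le f(u)$ and $(1-\beta)/(2\kappa\beta)\ge250\gamma$. Then

$$\mathbb E_k\Big[\frac n\beta A^++\frac{D^+}\gamma\Big]\le\Big(\frac n\beta-1\Big)A_k+\frac{D_k}\gamma+R_k-250\gamma Q-249\kappa\beta\,\mathbb E_k\|\eta\|^2+\gamma\mathbb E_k\|e\|_*^2.\tag{19}$$

**3. The variance.** Write $e=Y-\mathbb E_kY$ with $Y=\nabla f_j(w)-\nabla f_j(\phi_j)$. In any norm,

$$\mathbb E_k\|e\|_*^2\le4\mathbb E_k\|Y\|_*^2\le8(Q+V_k).\tag{20}$$

**4. The table.** Decompose

$$\nabla f_i(\phi_i^{k+1})-[\nabla f_i]_{k+1}=\big(\nabla f_i(\phi_i^{k+1})-[\nabla f_i]_k\big)-\frac1n\big(\nabla f_i(\bar w^{k+1})-[\nabla f_i]_k\big).$$

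Averaged over $i$, the squared norm of the first bracket has conditional mean $(1-\frac1n)V_k+\frac1nQ$. By Lemma 1, the corresponding average for the second bracket is at most $2Q+2\kappa^2\beta^2\|\eta\|^2$. The inequality $(a+b)^2\le(1+\frac1{2n})a^2+(1+2n)b^2$ now gives

$$\mathbb E_kV_{k+1}\le\Big(1-\frac1{2n}\Big)V_k+\frac{15}{2n}Q+\frac{6\kappa^2\beta^2}n\mathbb E_k\|\eta\|^2.\tag{21}$$

Add $32n\gamma$ times (21) to (19), and use (20). The coefficient of $Q$ is $(-250+8+240)\gamma<0$. That of $\mathbb E_k\|\eta\|^2$ is $(-249+0.192)\kappa\beta<0$. That of $V_k$ is $32n\gamma-8\gamma$, as claimed. ∎

**Lemma 4.** *Under $\mathrm C(m,\zeta)$, bound (8) holds with $\delta=14\tau\zeta^2$.*

*Proof.* By (7), $A_{k+1}\le A^+$ for either outcome of the coin. Also $\mathcal E(\bar z^{k+1})\le A^+$.

By (4), $\omega(0)=0$ and $\nabla\omega(0)=0$. After a recentering, (14) therefore gives

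$$D_{k+1}=\omega(u^{k+1}-\theta^{k+1})\le18\alpha^2(A^++2\tau\zeta^2).$$

Since $\pi\le1/4$, the parameters satisfy

$$\frac{18\pi\alpha^2}{\gamma(1-\pi)}\le\frac{12000\kappa\beta^2\alpha^2}n\le\frac\alpha8.\tag{22}$$

Averaging over the coin, we obtain

$$\mathbb E_kT_{k+1}\le\mathbb E_k\Big[\frac n\beta A^++\frac{D^+}\gamma+32n\gamma V_{k+1}\Big]+\frac{(1-\alpha/4)(1-\pi)}\pi\mathcal E(\theta^k)+\frac\alpha4\tau\zeta^2.$$

By Lemma 3 and (15), the right side is at most

$$\Big(\frac n\beta-1\Big)A_k+\frac{D_k}\gamma+\Big(1-\frac1{4n}\Big)32n\gamma V_k+\Big(\frac{1-\alpha/4}\pi-\frac\alpha4\Big)\mathcal E(\theta^k)+\frac{13}4\alpha\tau\zeta^2.$$

Relative to $T_k$, the four coefficients have decreased by fractions of at least $\alpha\beta/(8n)$, $\pi$, $1/(4n)$ and $\alpha\pi/4$. Each fraction is at least $1/K$. Hence

$$\mathbb E_kT_{k+1}\le\Big(1-\frac1K\Big)T_k+\frac1K\cdot\frac{26n}\beta\tau\zeta^2.$$

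Initially $A_0=\mathcal E(\theta^0)$ and $V_0=0$. By (14) and (22), $T_0\le\frac n\beta(3\mathcal E(\theta^0)+\tau\zeta^2)$. Iterating gives

$$\mathbb ET_k\le\frac n\beta\Big(3(1-1/K)^k\mathcal E(\theta^0)+26\tau\zeta^2\Big).$$

Finally, $\alpha\le1/4$ implies $T_k\ge\frac{15n}{8\beta}\mathcal E(\theta^k)$, which proves the lemma. ∎

**Lemma 5.** *There are $\chi\ge0$ and $\hat g\in\partial h(\hat\theta)$ with $\mu\hat\theta-\nabla f(\hat\theta)=(1+\chi)\hat g$ such that, for $\theta\in\Omega$ and $\Delta=\theta-\hat\theta$,*

$$\mathcal E(\theta)\ge D_f(\theta,\hat\theta)-\frac\mu2\|\Delta\|_2^2+\big(h(\theta)-h(\hat\theta)-\langle\hat g,\Delta\rangle\big).\tag{23}$$

*Proof.* By (7), $\hat\theta$ minimizes the convex function $f+h_{\hat\theta}$ subject to $h\le\lambda\rho$. The origin is strictly feasible. The KKT conditions give $\chi$ and $\hat g$, with $\chi(h(\hat\theta)-\lambda\rho)=0$. The left side of (23) minus the right side equals

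$$-\chi\langle\hat g,\Delta\rangle\ge\chi(h(\hat\theta)-h(\theta))\ge0.\qquad∎$$

### A.2 Convex objective function

**Proof of Theorem 1.** We verify the cone condition by the argument of [5, 6]. For $\theta\in\Omega$ and $\Delta'=\theta-\theta^*$, decomposability and the triangle inequality give

$$\psi(\theta)-\psi(\theta^*)\ge\psi(\Delta'_{\bar M^\perp})-\psi(\Delta'_{\bar M})-2\psi(\theta^*_{M^\perp})\ge\psi(\Delta')-2H\|\Delta'\|_2-2\psi(\theta^*_{M^\perp}).$$

Since $\psi^*(\nabla f(\theta^*))\le\lambda/2$,

$$\mathcal E(\theta)\ge G(\theta)-G(\theta^*)\ge D_f(\theta,\theta^*)+\frac\lambda2\psi(\Delta')-2\lambda H\|\Delta'\|_2-2\lambda\psi(\theta^*_{M^\perp}).\tag{24}$$

Thus $\psi(\Delta')\le4H\|\Delta'\|_2+4\psi(\theta^*_{M^\perp})+2\mathcal E(\theta)/\lambda$. Add this inequality at $\theta$ to the same inequality at $\hat\theta$, and use the triangle inequality. This gives $\mathrm C(H^2,\zeta)$ with $\zeta=8H\|\Delta^*\|_2+8\psi(\theta^*_{M^\perp})$.

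Lemma 4 proves (8). The bounds on $K$ follow from (5) and (6), with $\alpha=1/4$. ∎

**Proof of Theorem 2.**

**1. Few singular values of $\nabla f(\hat\theta)$ are large.** At $\theta=\hat\theta$, inequality (24) gives

$$\psi(\Delta^*)\le4H\|\Delta^*\|_2,\qquad D_f(\hat\theta,\theta^*)\le2\lambda H\|\Delta^*\|_2.$$

The first bound and RSC give $D_f(\hat\theta,\theta^*)\ge\frac\sigma4\|\Delta^*\|_2^2$. Therefore $D_f(\hat\theta,\theta^*)\le16\lambda^2H^2/\sigma$.

Suppose that $\nabla f(\hat\theta)$ has $s$ singular values exceeding $3\lambda/4$. Take singular value decompositions blockwise, and let $v$ be the sum of the $s$ corresponding outer products of singular vectors. Then $v$ has rank $s$, $\psi(v)=\|v\|_2^2=s$, and

$$\langle\nabla f(\hat\theta)-\nabla f(\theta^*),v\rangle>s\lambda/4.$$

Apply (11) with $\eta=\lambda v/(4\Lambda)$. Restricted smoothness gives

$$D_f(\hat\theta,\theta^*)>\frac{s\lambda^2}{32\Lambda},\tag{25}$$

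which contradicts the preceding upper bound, by (9). So fewer than $s$ singular values of $\nabla f(\hat\theta)$ exceed $3\lambda/4$. The same is true of $\hat g=-\nabla f(\hat\theta)/(1+\chi)$.

**2. The cone condition with $\zeta=0$.** Let $P_1,P_2$ be the projections onto the left and right singular spaces of $\hat g$ for singular values above $3\lambda/4$. Define the orthogonal projection $\Pi u=(I-P_1)u(I-P_2)$.

For $\theta\in\Omega$, the singular value decomposition of $\Pi\theta$ provides $w=\Pi w$ with $\psi^*(w)\le1$ and $\langle w,\theta\rangle=\psi(\Pi\theta)$. The matrices $\hat g-\Pi\hat g$ and $\Pi\hat g+\lambda w/4$ have orthogonal row spaces and orthogonal column spaces. Each has operator norm at most $\lambda$. Hence $\psi^*(\hat g+\lambda w/4)\le\lambda$, and

$$\lambda\psi(\theta)-\langle\hat g,\theta\rangle\ge\frac\lambda4\psi(\Pi\theta).$$

The left side vanishes at $\hat\theta$, so $\Pi\hat\theta=0$. By (23), the left side is at most $\mathcal E(\theta)$.

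For $\Delta=\theta-\hat\theta$, the matrix $\Delta-\Pi\Delta$ has rank at most $2s$. Consequently,

$$\psi(\Delta)\le\psi(\Delta-\Pi\Delta)+\psi(\Pi\theta)\le\sqrt{2s}\,\|\Delta\|_2+\frac{4\mathcal E(\theta)}\lambda.$$

Thus $\mathrm C(s,0)$ holds. Part (a) follows from (13), and part (b) from Lemma 4.

**3. Ordinary SAGA.** Put $W_k=\frac1n\sum_iD_{f_i}(\phi_i^k,\hat\theta)$. The derivation of (18) applies with $\omega=\frac12\|\cdot\|_2^2$, $w=z^k$, $u=\hat\theta$ and $\gamma=1/(9L)$. Using $f(z^+)\le\ell(z^+)+\frac L2\|\eta\|_2^2$, we get

$$\mathbb E_k\Big[\mathcal E(z^{k+1})+\frac{9L}2\|z^{k+1}-\hat\theta\|_2^2\Big]\le\frac{9L}2\|z^k-\hat\theta\|_2^2-D_f(\hat\theta,z^k)+\frac{\mathbb E_k\|e\|_2^2}{9L}.$$

In the Euclidean norm, Lemma 1 gives

$$\mathbb E_k\|e\|_2^2\le\mathbb E_k\|\nabla f_j(z^k)-\nabla f_j(\phi_j^k)\|_2^2\le4L\big(D_f(\hat\theta,z^k)+W_k\big).$$

By (23), $\mathbb E_kW_{k+1}\le(1-\frac1n)W_k+\frac1n\mathcal E(z^k)$. Combining these bounds,

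$$\mathbb E_kU_{k+1}\le U_k-\frac13\mathcal E(z^k)-\frac29W_k\le U_k-\frac16\mathcal E(z^k)-\frac\sigma{72}\|z^k-\hat\theta\|_2^2-\frac29W_k,$$

where the last step uses (13). Comparing coefficients with $U_k$ proves (c). ∎

**Proof of Theorem 3.** We place the classical quadratic chain and resisting oracle [28] inside a subspace of dense vectors. We use Kashin's theorem [29]: for an absolute $c_0\in(0,1]$ and every even $m$, there is a subspace $E\subset\mathbb R^m$ of dimension $m/2$ on which $\|b\|_1\ge c_0\sqrt m\|b\|_2$.

**1. The instance.** Let $N$ bound the number of random outcomes of the method. Set $\sigma=2c_0^2/3$, $t_0=64/\sigma$, and

$$T=k+1,\quad r=4T(N+1),\quad m=tr,\quad\lambda=1,\quad\rho=r,\quad\tau=\frac1m,\quad\epsilon=\frac r{20T\sqrt m}.$$

Write $\theta=(a,b)\in\mathbb R^r\times\mathbb R^m$. Take $\theta^*=(\mathbf 1,0)$ and $M=\bar M=\mathbb R^r\times\{0\}$, so that $H^2=r$.

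In step 4 we choose orthonormal $v_1,\dots,v_T\in E\cap\mathbf 1^\perp$ with $\|v_l\|_\infty\le2/\sqrt m$. Let $P$ project onto the orthogonal complement of $\mathbf 1,v_1,\dots,v_T$, and put $\bar b=\langle\mathbf 1,b\rangle/r$. Every $f_i$ equals

$$f(a,b)=\|a-\mathbf 1+2\bar b\mathbf 1\|_2^2+5r\bar b^2+\|Pb\|_2^2+\varphi(b),$$

where

$$\varphi(b)=(\epsilon-\langle v_1,b\rangle)^2+\sum_{l=2}^T\langle v_{l-1}-v_l,b\rangle^2.$$

**2. The hypotheses.** We have $\nabla f(\theta^*)=(0,-2\epsilon v_1)$, whose sup norm is at most $1/(5Tt)\le1/2$. Also $64\tau\rho=64\tau H^2=64/t\le\sigma\le1$.

For an increment $(a,b)$, let $b_{\mathbf 1}$ and $b_V$ be the projections of $b$ onto the spans of $\mathbf 1$ and of the $v_l$. Then $r\bar b^2=t\|b_{\mathbf 1}\|_2^2$. The quadratic part of $\varphi$ lies between $0$ and $4\|b_V\|_2^2$. Moreover,

$$\tfrac12\|a\|_2^2-4r\bar b^2\le\|a+2\bar b\mathbf 1\|_2^2\le2\|a\|_2^2+8r\bar b^2.$$

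The value of $D_f$ on this increment therefore satisfies

$$\tfrac12\|a\|_2^2+\|b-b_V\|_2^2\le D_f\le13t\big(\|a\|_2^2+\|b\|_2^2\big).$$

The upper bound gives $L=26t$. Since $b_V\in E$,

$$c_0\|b_V\|_2\le\frac{\|b\|_1}{\sqrt m}+\|b-b_V\|_2,\qquad\text{so}\qquad c_0^2\|b\|_2^2\le\frac{2\|b\|_1^2}m+3\|b-b_V\|_2^2.$$

With the lower bound on $D_f$, this proves (2).

**3. The minimizer.** Completing squares gives

$$G(\theta)\ge f(\theta)+\langle\mathbf 1,\theta\rangle=\frac{7r}{10}+\Big\|a-\frac12\mathbf 1+2\bar b\mathbf 1\Big\|_2^2+5r\Big(\bar b-\frac1{10}\Big)^2+\|Pb\|_2^2+\varphi(b),$$

with equality when $\theta\ge0$. All the squares vanish exactly at

$$\hat a=\frac3{10}\mathbf 1,\qquad\hat b=\frac r{10m}\mathbf 1+\epsilon\sum_lv_l.$$

The entries of $\hat b$ lie in $[0,r/(5m)]$, and $\|(\hat a,\hat b)\|_1=0.4r\le\rho$. This point is therefore the unique minimizer, and $\mathcal E(a,b)\ge\varphi(b)$.

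We have $0.49r\le\|\Delta^*\|_2^2\le r$, so $400r/t\le\delta\le896r/t$. Also $\mathcal E(0)\le r+\epsilon^2\le2r\le t\delta$.

If $b\perp v_T$, the $T$ quantities squared in $\varphi(b)$ sum to $\epsilon$. By Cauchy–Schwarz,

$$\mathcal E(a,b)\ge\frac{\epsilon^2}T=\frac r{400tT^3}\ge\frac\delta{400\cdot896\,T^3}.\tag{26}$$

**4. Choosing the vectors.** Regard the output as query number $T$. At a point with $b\perp v_l,\dots,v_T$, the value and gradient of $f$ depend only on that point and on $v_1,\dots,v_l$.

We choose $v_l$ inductively, orthogonal to $\mathbf 1$, to the earlier vectors, and to the $b$-parts of the first $l$ queries under every random outcome. By the preceding observation, these queries are determined by $v_1,\dots,v_{l-1}$, and later choices leave the earlier answers unchanged.

There are at most $T(N+1)\le m/4$ constraints, so they leave a subspace of $E$ of dimension at least $m/4$. An extreme point of its intersection with $[-1,1]^m$ has at least $m/4$ coordinates equal to $\pm1$. Normalizing it gives a unit vector $v_l$ with $\|v_l\|_\infty\le2/\sqrt m$.

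Every possible output now has $b\perp v_T$, so (26) applies. ∎

### A.3 Non-convex objective function

**Proof of Theorem 4.**

**1. The cone condition with a tolerance.** Let $\theta\in\Omega$ and $\Delta'=\theta-\theta^*$. Use convexity of $\bar h$ on $S$, the bound $\bar h(t)\ge\lambda|t|$ off $S$, and (3). This gives

$$\mathcal E(\theta)\ge G(\theta)-G(\theta^*)\ge D_f(\theta,\theta^*)-\frac\mu2\|\Delta'\|_2^2+\frac{3\lambda}4\|\Delta'\|_1-2\lambda\sqrt r\|\Delta'\|_2.\tag{27}$$

By RSC and $\tau\|\Delta'\|_1\le2\tau\rho\le\lambda/4$,

$$\mathcal E(\theta)\ge\frac{\sigma_0}2\|\Delta'\|_2^2+\frac\lambda2\|\Delta'\|_1-2\lambda\sqrt r\|\Delta'\|_2.\tag{28}$$

Hence $\|\Delta'\|_1\le4\sqrt r\|\Delta'\|_2+2\mathcal E(\theta)/\lambda$. Adding the inequalities at $\theta$ and $\hat\theta$ gives $\mathrm C(r,8\sqrt r\|\Delta^*\|_2)$. Lemma 4 and (6) prove the first claim.

**2. A small set of coordinates.** Now assume restricted smoothness. At $\theta=\hat\theta$, inequalities (28) and (27) give

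$$\|\Delta^*\|_2\le\frac{4\lambda\sqrt r}{\sigma_0},\qquad\|\Delta^*\|_1\le\frac{16\lambda r}{\sigma_0},\qquad D_f(\hat\theta,\theta^*)\le\frac{8\lambda^2r\sigma}{\sigma_0^2}.$$

Define

$$J_1=\{j\notin S:|\partial_jf(\hat\theta)|>3\lambda/4\},\qquad J_2=\{j\notin S:\mu|\hat\theta_j|\ge\lambda/4\},\qquad J=S\cup J_1\cup J_2.$$

If $|J_1|\ge s$, let $v$ carry the signs of $\nabla f(\hat\theta)$ on $s$ elements of $J_1$ and vanish elsewhere. The argument for (25) applies and contradicts the bound on $D_f(\hat\theta,\theta^*)$. Thus $|J_1|<s$.

Also $|J_2|\le4\mu\|\Delta^*\|_1/\lambda\le64r\mu/\sigma_0$. Since $\Lambda\ge\sigma\ge\sigma_0$, we get $|S|+|J_2|\le64r\sigma/\sigma_0\le s$. Therefore $|J|\le2s$.

**3. The cone condition with $\zeta=0$.** For $j\notin J$, Lemma 5 gives

$$|\hat g_j|\le|\partial_jf(\hat\theta)|+\mu|\hat\theta_j|<\lambda.$$

Convexity implies $|\bar h'(t)|\ge\lambda$ for $t\ne0$. Hence $\hat\theta_j=0$, and then $|\hat g_j|\le3\lambda/4$.

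The last bracket in (23) is a sum of nonnegative coordinate terms. For $j\notin J$, the corresponding term is at least $\lambda|\Delta_j|/4$. Using RSC and $\tau\|\Delta\|_1\le\lambda/8$,

$$\mathcal E(\theta)\ge-\tau\|\Delta\|_1^2+\frac\lambda4\|\Delta_{J^c}\|_1\ge\frac\lambda8\|\Delta\|_1-\frac\lambda4\sqrt{2s}\,\|\Delta\|_2.$$

This implies $\mathrm C(s,0)$. Lemma 4 gives (8) with $\delta=0$, and (13) gives uniqueness. ∎

### A.4 Proofs of the corollaries

**Proof of Corollaries 1 and 3.** We use the Gaussian design bound of [30], in the two-sided form recorded in [6]. With probability at least $1-c_2\mathrm e^{-c_3n}$, for all $u$,

$$\frac12u^\top\Sigma u-c_1\nu\frac{\log p}n\|u\|_1^2\le\frac{\|Xu\|_2^2}n\le2u^\top\Sigma u+c_1\nu\frac{\log p}n\|u\|_1^2.$$

The lower bound gives (2) with the parameters (10). A Gaussian tail bound and a union bound give

$$L_\psi=\max_{i,j}x_{ij}^2\le4\nu\log(np)$$

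with probability at least $1-2/(np)$. By (5) with $d=p$, we have $\kappa\le16n\log(np)/(c_1B)$. Theorems 1 and 4 now give the stated $K$ and $\delta$.

For exact convergence, take $s=\lfloor\sigma_0/(64\tau)\rfloor\ge\sigma_0/(128\tau)$. The upper design bound gives $(\Lambda,s)$-restricted smoothness with $\Lambda=3\sigma_{\max}$. The stated sample sizes ensure $s\ge512r\Lambda\sigma/\sigma_0^2$, so Theorem 2 or Theorem 4 applies. ∎

**Proof of Corollary 2.** By Gaussian concentration, with probability at least $1-1/(nN_{\mathcal G})$, every group of every $x_i$ has Euclidean norm at most $\sqrt{\sigma_{\max}}\big(\sqrt m+2\sqrt{\log(nN_{\mathcal G})}\big)$. With $d=N_{\mathcal G}$, formula (5) gives

$$\kappa\le\frac{32\sigma_{\max}}{\sigma_2}\,n\log N_{\mathcal G}\,\frac{m+\log(nN_{\mathcal G})}{m+\log N_{\mathcal G}}\le\frac{64\sigma_{\max}}{\sigma_2}\,n\log(nN_{\mathcal G}).$$

Apply Theorem 1 with $H^2=r$. ∎
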